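# BLIND RECOMMENDATIONS MINIMIZE POLARIZATION IN GEOMETRIC OPINION DYNAMICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In networked geometric opinion dynamics, polarization has been reduced by optimizing recommendation exposure from the current opinions and the network. We ask how much of this information is needed. Our policy uses none: each agent is shown one recommendation, drawn at random and never changed. For an isotropic catalog on $d$ topics and independent noisy initial opinions, it brings the normalized alignment energy down to $1/d+o(1)$ and keeps it there. This holds on every network whose edge weights are $o(1)$, after a time independent of the population size. The value is optimal, since no policy goes below $1/d$ on a clustered mean-field network. A short random warm-up extends the guarantee to every initial state exactly when the catalog is irreducible. When degrees are at least logarithmic, noisy initial opinions converge to a fixed point with high probability. Finally, the exposure budget of the model is critical. If it is reduced by any constant factor, every topic-balanced policy leaves a polarized complete network at energy $1-O(1/d)$.

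## 1 INTRODUCTION

Geometric opinion dynamics represents a position on $d$ topics by a unit vector. An opinion $u$ that meets a signal $v$ moves to the normalization of $u+\eta\langle u,v\rangle v$, so it approaches whichever of $\pm v$ is nearer (Hązła et al., 2019). Repeated interactions of this kind tend to collapse a population onto a single axis.

Anonymous (2026) places this rule on a social network and measures polarization by the squared alignment across edges. Peer interaction only increases this energy. To oppose it, that paper adds a recommendation step and optimizes each agent's exposure one round ahead. The optimizer evaluates the model at the current state, and its guarantee is stationarity for the one-round objective. Nothing is proved about the polarization that remains after many rounds. We therefore ask: how low can recommendations hold polarization, and what must the platform know in order to hold it there?

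Our first contribution is a geometric property of the model (Section 2). Recommendations and peers both have total weight one. As a result, an agent who is always shown the same recommendation, and who once comes within $\arccos(1/\sqrt3)$ of its axis, can never be pulled out of that cone by any neighbors.

Our second contribution answers the question for networks with small weights (Section 3). A platform that knows neither the opinions nor the network attains the optimal worst-case level $1/d$ by assigning recommendations at random and keeping them fixed (Theorem 3.1). No expansion, community structure or limiting graph is assumed. We also prove convergence of the resulting trajectory (Theorem 3.2) and bound its distributional drift (Corollary 3.1).

Our third contribution shows that equal budgets are essential (Section 4). With many topics, weakening recommendations by any fixed factor changes the outcome from nearly minimal to nearly maximal polarization (Theorem 4.1). Statements followed by a proof sketch are proved in full in the appendix.

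### 1.1 Related Work

Random signals common to all agents polarize geometric opinions (Hązła et al., 2019; Gaitonde et al., 2021), as do broad classes of pairwise exchanges (Alidou et al., 2024). The closest result to ours is that of Dean & Morgenstern (2022), who show that an isolated user under a fixed recommendation converges to its axis unless initially orthogonal to it. Here the recommendation competes with an equally strong, state-dependent peer force. Lin et al. (2024) prove that randomized recommendations polarize a coupled user–creator system. They also exhibit absorbing diverse states under truncation, without showing that these are reached. Recent designs for averaging dynamics use the network or the current state (Schüepp et al., 2026; Mariano & Frasca, 2026; Grünter et al., 2026).

The idea that randomness can oppose alignment is not new. Random nudges reduce polarization in simulations of scalar models (Currin et al., 2022; Pal et al., 2023). In physics, a fixed random recommendation corresponds to a random pinning field. Mirollo & Strogatz (1990) found a discontinuous transition for planar spins with such fields, and Collet & Ruszel (2016) analyze a noisy model with two field values. These works concern equilibria of infinite all-to-all systems. Our guarantees are global and uniform in time, and they hold in every dimension on finite networks of arbitrary shape. The proofs use cone contraction (Birkhoff, 1957) and the standard coupling with independent particles (Sznitman, 1991).

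## 2 TWO-STEP DYNAMICS AND THE CAPTURE CONE

### 2.1 Formulation

We use the model of Anonymous (2026). There are $N$ opinions $o_i\in\mathbb S^{d-1}$, with $d\ge2$, and a nonnegative, symmetric, row-stochastic matrix $W$. We write
$$\delta=\max_{i,j}w_{ij},$$
so $\delta=1/n$ on an unweighted $n$-regular graph. The *catalog* consists of unit vectors $r_1,\dots,r_M$. A *policy* chooses a row-stochastic exposure matrix $A^{(k)}$ in each round $k$. With $\mathcal N(x)=x/\|x\|$, one round is
$$x_i^{(k)}=\mathcal N\big((I+P_i^{(k)})\,o_i^{(k)}\big),\qquad P_i^{(k)}=\sum_m a^{(k)}_{im}r_mr_m^\top,\tag{1}$$
$$o_i^{(k+1)}=\mathcal N\big((I+H_i^{(k)})\,x_i^{(k)}\big),\qquad H_i^{(k)}=\sum_j w_{ij}x_j^{(k)}x_j^{(k)\top}.\tag{2}$$
Both $P_i^{(k)}$ and $H_i^{(k)}$ belong to the set $\mathcal D$ of positive semidefinite matrices of trace one. Polarization is measured by $\phi(O)/N\in[0,1]$, where
$$\phi(O)=\sum_{i,j}w_{ij}\langle o_i,o_j\rangle^2 .$$
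Unmarked matrix norms are operator norms, and $\angle(x,\pm r)\in[0,\pi/2]$ is the angle between two lines.

### 2.2 A Floor for the Energy

The benchmark is a weighted form of the bound of Welch (1974).

**Proposition 2.1 (Energy floor).** *Every configuration satisfies $\phi(O)/N\ge 1/d+(1-1/d)\lambda_{\min}(W)$.*

*Proof.* Let $Q_i=o_io_i^\top-I/d$. Then $\|Q_i\|_F^2=1-1/d$ and
$$\frac{\phi(O)}N-\frac1d=\frac1N\sum_{i,j}w_{ij}\langle Q_i,Q_j\rangle\ \ge\ \frac{\lambda_{\min}(W)}N\sum_i\|Q_i\|_F^2.\qquad\square\tag{3}$$

Thus no policy goes below $1/d$ when $W\succeq0$. This covers the complete network $w_{ij}=1/N$ and the clustered mean-field networks of Anonymous (2026). If all nontrivial eigenvalues of $W$ are $o(1)$, the floor is $1/d-o(1)$.

### 2.3 Turning Angles and Capture

A single recommendation $r$ acts through $B_r=I+rr^\top$. It changes the angle to $\pm r$ from $\beta$ to
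$$g(\beta)=\arctan\big(\tfrac12\tan\beta\big),\qquad\text{where}\quad g'(\beta)=\frac2{1+3\cos^2\beta}\in\big[\tfrac12,2\big].$$
Put $\theta_*=\arcsin(1/\sqrt3)$. Let $K_r$ and $K_r^*$ be the circular cones about $r$ with half-angles $\theta_*$ and $\pi/2-\theta_*$.

**Lemma 2.1 (Invariant cones).** *If $H\succeq0$ has largest and smallest eigenvalues $\lambda_1,\lambda_d$, then*
$$\sin\angle\big(x,(I+H)x\big)\le\frac{\lambda_1-\lambda_d}{2+\lambda_1+\lambda_d}\le\frac{\lambda_1}{2+\lambda_1}.\tag{4}$$
*Moreover, $B_rK_r^*=K_r$, and $(I+H)K_r\subseteq K_r^*$ for every $H\in\mathcal D$.*

*Proof.* Equation (4) is Kantorovich's inequality. For $S=I+H$ with extreme eigenvalues $a\le b$, the relation $(S-aI)(bI-S)\succeq0$ gives
$$(a+b)\langle x,Sx\rangle\ge\|Sx\|^2+ab\|x\|^2\ge2\sqrt{ab}\,\|x\|\|Sx\|,$$
so the sine is at most $(b-a)/(b+a)$. For $H\in\mathcal D$ the turn is therefore at most $\arcsin\frac13=\pi/2-2\theta_*$, which is exactly the gap between the cones. Finally, $g(\pi/2-\theta_*)=\arctan(1/\sqrt2)=\theta_*$. □

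**Definition 2.1.** *An agent who is shown only $r$ is captured at time $k$ if $o_i^{(k)}\in\pm K_r^*$, or equivalently $x_i^{(k)}\in\pm K_r$.*

By Lemma 2.1, capture is permanent, and a captured agent never changes the sign of $\langle o_i,r\rangle$.

## 3 DEPOLARIZATION WITH BLIND RECOMMENDATIONS

Fix a probability vector $q$ on the catalog, and set
$$\Sigma=\sum_mq_mr_mr_m^\top,\qquad\varepsilon=\|\Sigma-I/d\|_F .$$
The weighted catalog is *isotropic* if $\varepsilon=0$. It is *irreducible* if no subspace $V$ other than $0$ and $\mathbb R^d$ has every $r_m$ in $V\cup V^\perp$. With uniform weights, an orthonormal basis is isotropic, and the $d+1$ vertices of a regular simplex are isotropic and irreducible.

> **Algorithm 1** Blind Recommendation Exposure
>
> **Input:** weights $q$, warm-up length $T_0$
>
> **for** each agent $i$, independently, **do**
> 1. In each round $k<T_0$, draw row $i$ of $A^{(k)}$ afresh, uniformly from the simplex.
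> 2. Draw one recommendation $\rho_i$ according to $q$.
> 3. In every round $k\ge T_0$, show agent $i$ only $\rho_i$.

Sampling matters here. If $\varepsilon=0$, giving every agent the exposure row $q$ makes step (1) the identity.

**Initial conditions.** A random unit vector $o$ is *$(L,\alpha)$-spread*, for $L,\alpha>0$, if $\mathbb P(|\langle o,n\rangle|\le s)\le Ls^\alpha$ for all unit $n$ and all $s>0$. Every bounded density is spread, so the population may start arbitrarily close to two poles. We consider two settings.

- **Random start.** The initial opinions are independent, $(L,\alpha)$-spread and independent of the algorithm's draws. The catalog is arbitrary and $T_0=0$.
- **Arbitrary start.** The initial state is any fixed configuration. The catalog is isotropic and irreducible, and $T_0=d-1$.

Below, $C$ and $c$ are positive constants that may change from line to line. They depend only on $(d,L,\alpha)$ for a random start, and only on the catalog for an arbitrary start. They never depend on $N$, $W$ or $k$. Constants with subscripts are absolute.

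**Lemma 3.1 (Capture).** *In either setting, if $\varepsilon\le1/10$, then for all $i$ and $k\ge T_0$,*
$$\mathbb P(i\text{ is not captured at time }k)\le C(\delta^c+e^{-ck}).$$

*Proof Sketch.* We replace the social matrices by deterministic ones, so that each opinion is driven by a product of cone-preserving matrices. Such products do not expand the Hilbert metric, and this prevents an agent's law from concentrating on any axis. The social matrices then stay away from rank one, so the cone inclusion is strict and the products contract. The initial opinions that escape capture lie in an exponentially thin slab. □

Capture alone does not give the optimal level, because the cones are wide. To follow agents inside them, define
$$\theta_i^{(k)}=\angle(x_i^{(k)},\pm\rho_i),\qquad\bar\theta_i^{(k)}=\Big(\sum_jw_{ij}(\theta_j^{(k)})^2\Big)^{1/2},$$
$$\Sigma_i=\sum_jw_{ij}\rho_j\rho_j^\top,\qquad\varepsilon_i=\|\Sigma_i-I/d\|_F .$$

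**Lemma 3.2 (Contraction after capture).** *There are absolute constants $\kappa<1$ and $C_1$ such that every agent captured at time $k\ge T_0$ satisfies*
$$\theta_i^{(k+1)}\le\kappa\max\{\theta_i^{(k)},\bar\theta_i^{(k)}\}+C_1\varepsilon_i .\tag{5}$$

*Proof Sketch.* Neighbors within angle $\Theta\le\theta_*$ of an isotropic family turn an opinion through an angle whose tangent is at most $\sin(2\Theta)/\sqrt8$. The recommendation undoes a turn whose tangent is at least $\frac38\sin2\Theta$. Since $3/8>1/\sqrt8$, the recommendation prevails in every dimension. □

**Theorem 3.1 (Blind depolarization).** *In either setting, for every network and every $k$, Algorithm 1 satisfies*
$$\mathbb E\Big[\sup_{l\ge k}\frac{\phi(O^{(l)})}N\Big]\le\frac1d+C_0\,\varepsilon^2+C(\delta^c+e^{-ck}).\tag{6}$$
*Moreover, $\mathbb E\sup_{l\ge k}\angle(o_i^{(l)},\pm\rho_i)^2\le C_0\varepsilon^2+C(\delta^c+e^{-ck})$ for every agent $i$.*

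*Proof Sketch.* For large $p$, Equation (5) is a contraction in $L^p$, and uncaptured agents add an error controlled by Lemma 3.1. We then expand Equation (3) around the independent vectors $\rho_i$. □

**Implications for optimization.** For isotropic catalogs, Equation (6) matches Proposition 2.1 as $\delta\to0$ and $k\to\infty$. The blind policy is therefore optimal in the worst case over networks. It is also asymptotically optimal on each network with $\lambda_{\min}(W)\ge-o(1)$, even against adaptive policies with full information. For other catalogs, the excess is at most an absolute multiple of $\varepsilon^2$, a convex quadratic in $q$ that can be minimized from the catalog alone. For example, $M\le d$ orthonormal recommendations give polarization $O(1/M)$.

The energy argument of Anonymous (2026) covers only the dynamics without recommendations. Under the blind policy we obtain convergence of the two-step dynamics, together with an error linear in $\delta$.

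**Theorem 3.2 (Convergence).** *Consider a random start with absolutely continuous initial opinions and $\varepsilon=0$. With probability at least $1-CNe^{-c/\delta}$, the trajectory converges to a fixed point. Up to the signs of the opinions, this point depends only on $W$ and $(\rho_i)$. Furthermore,*
$$\mathbb E\Big[\limsup_{k\to\infty}\frac{\phi(O^{(k)})}N\Big]\le\frac1d+C\delta+CNe^{-c/\delta}.$$

*Proof Sketch.* With the stated probability, every neighborhood becomes nearly isotropic. An agent can then avoid capture only by remaining near the equator $\rho_i^\perp$. An expansion argument shows that this happens for a null set of initial states. Once all agents are near their recommendations, the map is a contraction. □

**Distributional drift.** The objective of Anonymous (2026) is $\phi+\lambda\psi$. Here $\psi(O,O^{(0)})$ is the squared maximum mean discrepancy (MMD), for a Gaussian kernel, between the current and initial empirical distributions.

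**Corollary 3.1 (Drift).** *Consider a random start with $\varepsilon=0$, in which all initial opinions have the same law $\mathsf m$, invariant under $o\mapsto-o$. Let $q^\pm$ be the law of $\rho_i$ multiplied by a fair random sign. Then, with $C$ also depending on the kernel,*
$$\mathbb E\sqrt{\psi(O^{(k)},O^{(0)})}\le\operatorname{MMD}(q^\pm,\mathsf m)+C(\delta^c+e^{-ck}).$$

For uniform $\mathsf m$, a union of many random orthonormal bases makes the first term small. If $W\succeq0$ and $\lambda=O(N)$, the blind policy then comes within $o(N)$ of the minimum of the full objective. Yet it replaces almost every opinion by an axis chosen by lottery. A penalty on distributional drift thus gives no protection to individual opinions.

## 4 LIMITS OF RECOMMENDATION EXPOSURE

The cone inclusion in Lemma 2.1 has no slack, and this reflects a real threshold. Give recommendations *strength* $\eta$ by replacing $P_i^{(k)}$ with $\eta P_i^{(k)}$ in the update (1). Call a policy *$\sigma$-balanced* if $\|\frac1N\sum_iP_i^{(k)}\|\le\sigma^2$ in every round, so that no direction dominates the aggregate content. Such a policy may be personalized and adaptive.

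**Theorem 4.1 (The unit budget is critical).** *There is an absolute constant $C_*$ with the following property. Let $0\le\eta<1$ and $\sigma\le(1-\eta)^2/C_*^2$. Suppose that all opinions on the complete network start within angle $\sigma$ of one axis. Then every $\sigma$-balanced policy of strength $\eta$ satisfies*
$$\frac{\phi(O^{(k)})}N\ge1-\frac{2C_*^2\sigma^2}{(1-\eta)^2}\qquad\text{for all }k.$$

*Proof Sketch.* To leading order, peers halve the width of the polarized cluster, and recommendations multiply it by at most $1+\eta$. Balance makes the axis move slowly, so the cluster now captures the agents. □

For an isotropic catalog and $T_0=0$, Algorithm 1 is $\sqrt{2/d}$-balanced with probability at least $1-d^2/N$, by Chebyshev's inequality. Draw the initial opinions independently and uniformly from two small antipodal caps, and let $N$ be large. At $\eta=1$, polarization falls to $1/d+o(1)$. At any fixed $\eta<1$, it remains $1-O(1/d)$ forever.

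Two examples show why small weights and irreducibility are needed.

**A network that no policy depolarizes.** Let $W$ be a perfect matching, let $\eta=1$, and start from a polarized state. Then $\phi(O^{(k)})/N\ge25/27$ for every catalog, policy and $k$. Indeed, suppose the lines of two partners are at most $3\theta_*-\pi/2$ apart. By Lemma 2.1, after step (1) they are at an angle $\beta\le\pi/2-\theta_*$. Step (2) changes this angle to $2g(\beta)-\beta$, which is increasing in $\beta$ and hence again at most $3\theta_*-\pi/2$. The squared cosine of this bound is $\sin^23\theta_*=25/27$.

**Reducible catalogs.** Suppose every $r_m$ lies in $V\cup V^\perp$, where $V$ is a proper nonzero subspace. A population that starts in $V$ stays there under every policy. Proposition 2.1, applied in $V$, gives $\phi/N\ge1/(d-1)$ on the complete network. An isotropic catalog therefore reaches $1/d+o(1)$ from every initial state, on all networks with $\delta=o(1)$, if and only if it is irreducible.

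## 5 CONCLUSION AND FUTURE WORK

On networks with small weights, the optimal worst-case polarization can be reached and maintained without observing opinions or edges. The mechanism depends on recommendations being as strong as peers, and with many topics no smaller strength suffices for a balanced policy.

The guarantees are asymptotic in the degree. Our constants are far from optimized, and we ran no experiments, so we make no claim for moderate degrees. It remains open how much knowledge of the network helps when $W$ has large negative eigenvalues, and what the critical strength is for each fixed $d$.

## A APPENDIX

The proofs use three elementary facts and two published results.

**(F1)** The map $\mathcal N$ is 1-Lipschitz on $\{\|x\|\ge1\}$, which contains every vector normalized in Equations (1) and (2). For unit $x,y$, we have $\|xx^\top-yy^\top\|=\sin\angle(x,y)\le\|x-y\|$. The Frobenius norm of this matrix is $\sqrt2$ times its operator norm.

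**(F2)** Let $x,n$ be unit vectors and $s<\pi/2$. Then $x$ is orthogonal to some unit vector within angle $s$ of $n$ if and only if $|\langle x,n\rangle|\le\sin s$.

**(F3)** For given exposures, negating $o_i^{(0)}$ negates the trajectory of agent $i$ and changes no other trajectory.

**(F4)** On the interior of $K_r$, Hilbert's projective metric $d_K$ is the logarithm of the cross-ratio in the section $\{\langle x,r\rangle=1\}$. A linear map sending the interior into itself does not expand $d_K$. If its image has finite diameter $\Lambda$, it contracts $d_K$ by the factor $\tanh(\Lambda/4)$ (Birkhoff, 1957). The section is a ball of radius $1/\sqrt2$, so $\angle(x,y)\le d_K(x,y)$. On a concentric cone of smaller half-angle, $d_K$ is at most a multiple of the angle, with a factor depending only on that half-angle.

**(F5)** A nonzero polynomial $f$ of degree at most $n$, evaluated at a uniform point of a convex body, satisfies $\mathbb P(|f|\le s\,(\mathbb Ef^2)^{1/2})\le C_{\rm CW}\,n\,s^{1/n}$ (Carbery & Wright, 2001).

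We also use $\sum_jw_{ij}^2\le\delta$ and $1/N\le\delta$.

## B PROOF OF THE CAPTURE LEMMA

Define a *decoupled process* $(\tilde o_i,\tilde x_i)$ with the same initial opinions and exposures, replacing $H_i^{(k)}$ in Equation (2) by
$$\tilde H_i^{(k)}=\sum_jw_{ij}\,\mathbb E\big[\tilde x_j^{(k)}\tilde x_j^{(k)\top}\big]\in\mathcal D .$$
These matrices are deterministic. Hence the decoupled agents are independent, and $\tilde o_i^{(T_0)}$ is independent of $\rho_i$.

### B.1 The warm-up produces a spread opinion

We claim that $\tilde o_i^{(T_0)}$ is $(L,\alpha)$-spread. For a random start this is assumed.

For an arbitrary start, fix a unit vector $u_0$ and any matrices $H^{(0)},\dots,H^{(d-2)}\in\mathcal D$. Put $u_{t+1}=(I+H^{(t)})(I+P^{(t)})u_t$, and let $V_t$ be the span of $u_t$ over all choices of exposure rows. Then
$$V_{t+1}=(I+H^{(t)})V_t',\qquad V_t'=\sum_mB_{r_m}V_t .$$
Since $\sum_mq_mB_{r_m}=(1+1/d)I$, we have $V_t'\supseteq V_t$. Equality makes $V_t$ invariant under each $r_mr_m^\top$, so that $r_m\in V_t\cup V_t^\perp$. Irreducibility then forces $V_t=\mathbb R^d$. The dimension therefore grows until it equals $d$, and $V_{d-1}=\mathbb R^d$.

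For each unit $n$, the function $f=\langle u_{d-1},n\rangle$ is thus a nonzero polynomial of degree at most $d-1$ on a product of simplices. The parameters $(u_0,n,H^{(0)},\dots,H^{(d-2)})$ range over a compact set, so $\mathbb Ef^2\ge c$. As $\|u_{d-1}\|\le4^{d-1}$, (F5) proves the claim with $\alpha=1/(d-1)$ and with $L$ depending only on the catalog.

### B.2 A slab estimate

Condition on $\rho_i=r$. For $k\ge T_0$ we have $\tilde o_i^{(k)}=\mathcal N(\Phi_k\tilde o_i^{(T_0)})$, where
$$\Phi_k^\top=G_{T_0}\cdots G_{k-1},\qquad G_l=B_r(I+\tilde H_i^{(l)}).$$
Each $G_l$ is deterministic and invertible. By Lemma 2.1 it maps $K_r$ into itself, and hence maps the interior into the interior.

Suppose $\Phi_k^\top E$ lies in the interior of $K_r$ and has $d_K$-diameter at most $h$. Then
$$\mathbb P\big(\tilde o_i^{(k)}\perp\ell\text{ for some }\ell\in E\ \big|\ \rho_i=r\big)\le Lh^\alpha.\tag{7}$$
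To see this, fix a unit vector $n$ in the direction of some element of $\Phi_k^\top E$. On the event in question, $\tilde o_i^{(T_0)}$ is orthogonal to $\Phi_k^\top\ell$, which is within angle $h$ of $n$ by (F4). Hence $|\langle\tilde o_i^{(T_0)},n\rangle|\le h$, and spreadness applies.

### B.3 The social matrices stay away from rank one

Fix a unit vector $v$ and $k\ge T_0$. Since $\varepsilon\le1/10$, we have $\mathbb E\langle v,\rho_i\rangle^2\le3/5$. By Markov's inequality, $\langle v,\rho_i\rangle^2\le5/8$ with probability at least $1/25$. Condition on such a value $\rho_i=r$.

By (F2) there is a unit vector $\ell\perp v$ with $\sin^2\angle(\ell,r)\le5/8$. The boundary of $K_r^*$ has squared sine $2/3$, so $\ell$ lies inside $K_r^*$ by an absolute margin. Let $E_s$ be the cap of angular radius $s$ about $\ell$. For $s$ below an absolute constant, $B_rE_s$ lies inside $K_r$ by an absolute margin and has $d_K$-diameter at most $Cs$. By (F4), the same diameter bound holds for $\Phi_k^\top B_rE_s$.

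If $\angle(\tilde x_i^{(k)},\pm v)\le s$, then $|\langle\tilde x_i^{(k)},\ell\rangle|\le\sin s$. By (F2), $\tilde x_i^{(k)}$ is then orthogonal to an element of $E_s$, so $\tilde o_i^{(k)}$ is orthogonal to an element of $B_rE_s$. By Equation (7), this has conditional probability at most $L(Cs)^\alpha$. Fix $s$ so that this is at most $1/2$. Then
$$\mathbb E\langle\tilde x_i^{(k)},v\rangle^2\le1-\gamma,\qquad\gamma=\tfrac1{50}\sin^2s .$$
Since $v$ and $i$ were arbitrary, $\|\tilde H_i^{(k)}\|\le1-\gamma$ for all $i$ and all $k\ge T_0$.

### B.4 Capture in the decoupled process

Define $\mu>0$ by $2\mu=\arcsin\frac13-\arcsin\frac{1-\gamma}{3-\gamma}$. By Equation (4), $I+\tilde H_i^{(k)}$ maps $K_r$ into the cone of half-angle $\pi/2-\theta_*-2\mu$. Every $G_l$ therefore maps $K_r$ into one fixed narrower cone. By (F4), $\Phi_k^\top(K_r\setminus\{0\})$ has diameter at most $Ce^{-ck}$ for $k>T_0$.

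An uncaptured opinion satisfies $|\langle\tilde o_i^{(k)},r\rangle|<\sin\theta_*$, so by (F2) it is orthogonal to a nonzero element of $K_r$. Equation (7) gives
$$\mathbb P(\tilde o_i^{(k)}\text{ is not captured})\le Ce^{-ck}.\tag{8}$$

### B.5 Return to the network

Let $e_i^{(k)}=\|o_i^{(k)}-\tilde o_i^{(k)}\|$ and
$$\zeta_i^{(k)}=\Big\|\sum_jw_{ij}\tilde x_j^{(k)}\tilde x_j^{(k)\top}-\tilde H_i^{(k)}\Big\|_F .$$
Independence gives $\mathbb E(\zeta_i^{(k)})^2\le\delta$. By (F1), $\|x_i^{(k)}-\tilde x_i^{(k)}\|\le2e_i^{(k)}$, and therefore
$$e_i^{(k+1)}\le4e_i^{(k)}+2\sum_jw_{ij}e_j^{(k)}+\zeta_i^{(k)}.\tag{9}$$
Since $e_i^{(0)}=0$, it follows that $\mathbb Ee_i^{(k)}\le6^k\sqrt\delta$.

If $\tilde o_i^{(k-1)}$ is captured, then $\tilde o_i^{(k)}$ lies in $\pm K_{\rho_i}^*$ with angular margin $2\mu$. Consequently,
$$\tilde o_i^{(k-1)}\text{ captured and }e_i^{(k)}\le\mu\quad\Longrightarrow\quad o_i^{(k)}\text{ captured}.\tag{10}$$
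The probability that $o_i^{(k)}$ is not captured is thus at most $Ce^{-ck}+6^k\sqrt\delta/\mu$. Capture is permanent, so this probability is nonincreasing in $k\ge T_0$. Applying the bound at time $\min\{k,\lfloor\frac14\log_6(1/\delta)\rfloor\}$ proves Lemma 3.1. Cases where that time is below $T_0+2$ are absorbed into $C$. □

## C PROOF OF THE CONTRACTION LEMMA

Drop the time index, and let $\Theta=\max\{\theta_i,\bar\theta_i\}$. Let $\Delta$ be the angle through which $I+H_i$ turns $x_i$. Define
$$D(\Theta)=\arctan\frac{\sin(2\min\{\Theta,\pi/4\})}{\sqrt8},\qquad e=\varepsilon_i+2\Theta\sqrt{\varepsilon_i}.$$
We first prove
$$\Delta\le D(\Theta)+2e.\tag{11}$$
For $\Theta\ge\pi/4$ we have $D(\Theta)=\arcsin\frac13$, and Lemma 2.1 suffices. Assume $\Theta<\pi/4$.

**Step 1: The spectrum of $H_i$.** Choose signs so that $\langle x_j,\rho_j\rangle=\cos\theta_j$. The unit vectors $X=(\sqrt{w_{ij}}\,x_j)_j$ and $Y=(\sqrt{w_{ij}}\,\rho_j)_j$ in $(\mathbb R^d)^N$ satisfy
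$$\langle X,Y\rangle=\sum_jw_{ij}\cos\theta_j\ge\cos\bar\theta_i\ge\cos\Theta,$$
because $u\mapsto\cos\sqrt u$ is convex on $[0,\pi^2/4]$. For a unit $v$, their angles to the subspace $(v^\perp)^N$ are $\arcsin\sqrt{v^\top H_iv}$ and $\arcsin\sqrt{v^\top\Sigma_iv}$. These differ by at most $\Theta$. Hence
$$f_-(v^\top\Sigma_iv)\le v^\top H_iv\le f_+(v^\top\Sigma_iv),$$
where $f_\pm(\lambda)$ is the squared sine of the angle $\arcsin\sqrt\lambda\pm\Theta$, truncated to $[0,\pi/2]$.

Without truncation,
$$f_\pm(\lambda)=\lambda\cos2\Theta+\sin^2\Theta\pm\sqrt{\lambda(1-\lambda)}\,\sin2\Theta .$$
Truncation replaces $\lambda$ by $\min\{\lambda,\cos^2\Theta\}$ in $f_+$, and by $\max\{\lambda,\sin^2\Theta\}$ in $f_-$. Changing $\lambda$ by at most $\varepsilon_i$ therefore changes $f_\pm$ by at most $e$. So the spectrum of $H_i$ lies in $[f_-(1/d)-e,\ f_+(1/d)+e]$.

**Step 2: The social turn.** Put $\omega=\max\{\arcsin d^{-1/2},\Theta\}\le\pi/4$. Then $f_+(1/d)\le\sin^2(\omega+\Theta)$ and $f_-(1/d)=\sin^2(\omega-\Theta)$. On $[0,1]^2$, the ratio $(a-b)/(2+a+b)$ increases in $a$ and decreases in $b$, with partial derivatives at most $1/2$ in absolute value. Equation (4) gives
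$$\sin\Delta\le\frac{\sin2\omega\,\sin2\Theta}{3-\cos2\omega\cos2\Theta}+e\le\frac{\sin2\Theta}{\sqrt{9-\cos^22\Theta}}+e=\sin D(\Theta)+e.$$
The second inequality is the Cauchy–Schwarz bound
$$\sin2\omega\sqrt{9-\cos^22\Theta}+\cos2\omega\cos2\Theta\le3 .$$
Both $\sin\Delta$ and $\sin D(\Theta)$ lie in $[0,1/3]$, where $\arcsin$ is 2-Lipschitz. This proves Equation (11).

**Step 3: The recommendation prevails.** Now let $\Theta\in[0,\pi/2]$ be arbitrary. Capture gives $\theta_i\le\min\{\Theta,\theta_*\}$. The function $g$ is increasing and 1-Lipschitz on $[0,\pi/2-\theta_*]$, and both $\Delta$ and $D(\Theta)$ are at most $\pi/2-2\theta_*$. Hence the next angle satisfies
$$\theta_i'\le g(\theta_i+\Delta)\le\Gamma(\Theta)+2e,\qquad\Gamma(\Theta)=g\big(\min\{\Theta,\theta_*\}+D(\Theta)\big).$$
For $0<\Theta\le\theta_*$,
$$\tan\big(g^{-1}(\Theta)-\Theta\big)=\frac{\sin2\Theta}{2+2\sin^2\Theta}\ge\frac38\sin2\Theta>\tan D(\Theta),$$
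so $\Gamma(\Theta)<\Theta$. For $\Theta>\theta_*$ we have $\Gamma(\Theta)\le\theta_*<\Theta$. As $\Theta\to0$, the ratio $\Gamma(\Theta)/\Theta$ tends to $\frac12(1+1/\sqrt2)<1$. By compactness, $\Gamma(\Theta)\le\kappa_0\Theta$ for an absolute $\kappa_0<1$.

Finally, the arithmetic–geometric mean inequality and $\Theta\le\pi/2$ give $2e\le\frac{1-\kappa_0}2\Theta+C_1\varepsilon_i$. Lemma 3.2 follows with $\kappa=(1+\kappa_0)/2$. □

## D PROOF OF THE DEPOLARIZATION THEOREM

*Proof of Theorem 3.1.* If $\varepsilon>1/10$, both claims are trivial for large $C_0$. Times $k<T_0$ are absorbed into $C$. So assume $\varepsilon\le1/10$ and $k\ge T_0$.

Fix an absolute $p\ge2$ with $2^{1/p}\kappa<1$. Let
$$Y_i^{(k)}=\sup_{l\ge k}\theta_i^{(l)},\qquad u_k=\max_i\|Y_i^{(k)}\|_{L^p}.$$
Permanence of capture and Lemma 3.2 give
$$Y_i^{(k+1)}\le\kappa\max\Big\{Y_i^{(k)},\Big(\sum_jw_{ij}(Y_j^{(k)})^2\Big)^{1/2}\Big\}+C_1\varepsilon_i+\frac\pi2\,\mathbf 1[i\text{ is not captured at time }k].$$
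By Jensen's inequality, the maximum has $L^p$ norm at most $2^{1/p}u_k$. The variable $\|\Sigma_i-\Sigma\|_F$ is at most $2$ and has second moment at most $\delta$, so $\|\varepsilon_i\|_{L^p}\le\varepsilon+2\delta^{1/p}$. With Lemma 3.1,
$$u_{k+1}\le2^{1/p}\kappa\,u_k+C_1\varepsilon+C(\delta^c+e^{-ck}).$$
Iterating yields
$$u_k\le\frac{C_1\varepsilon}{1-2^{1/p}\kappa}+C(\delta^c+e^{-ck}).\tag{12}$$
Since $g'\ge1/2$, we have $\angle(o_i^{(l)},\pm\rho_i)\le2\theta_i^{(l)}$. This proves the bound for individual agents.

For the energy, write $Q_i=\xi_i+Z_i$ in Equation (3), where $\xi_i=\rho_i\rho_i^\top-\Sigma$. By (F1), $\|Z_i\|_F\le\varepsilon+3\theta_i^{(l)}$ at time $l$. Also $\sum_jw_{ij}\xi_j=\Sigma_i-\Sigma$. Expanding, and using the symmetry of $W$ and $\|W\|\le1$, we obtain
$$\frac{\phi(O^{(l)})}N-\frac1d\le\frac1N\sum_{i,j}w_{ij}\langle\xi_i,\xi_j\rangle+\frac1N\sum_i\|\Sigma_i-\Sigma\|_F^2+\frac2N\sum_i\big(\varepsilon+3\theta_i^{(l)}\big)^2.\tag{13}$$
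The first two terms on the right do not depend on $l$. Each has expectation at most $\delta$, because the $\xi_i$ are independent and centered with $\mathbb E\|\xi_i\|_F^2\le1$. The supremum of the last term over $l\ge k$ has expectation at most $2(\varepsilon+3u_k)^2$. Equation (12) now gives Equation (6). □

*Proof of Corollary 3.1.* Let $s_i$ be the sign of $\langle o_i^{(k)},\rho_i\rangle$, with ties broken by fair coins. By (F3) and the symmetry of $\mathsf m$, the signs are independent and uniform given $(\rho_j)$. The vectors $s_i\rho_i$ are therefore independent with law $q^\pm$.

The Gaussian kernel has a Lipschitz feature map of unit norm. So the MMD between the empirical laws of $(o_i^{(k)})$ and $(s_i\rho_i)$ has expectation at most $Cu_k$. The empirical law of $N$ independent samples is within expected MMD $N^{-1/2}\le\sqrt\delta$ of their common law. Apply this to $(s_i\rho_i)$ and to $(o_i^{(0)})$, and use the triangle inequality. □

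## E PROOF OF THE CONVERGENCE THEOREM

Let $\nu=1/(8(d+1))\le1/24$. We fix $\tau>0$ sufficiently small in terms of $d$, with $\tau^2\le1/200$.

**Step 1: A good event.** By Equation (8), choose $T\ge2$ so that each $\tilde o_j^{(T-1)}$ is uncaptured with probability at most $\tau^2/2$. Let $\mathcal E$ be the event that, for every $i$,
$$\varepsilon_i\le\tau,\qquad\max_{k<T}\zeta_i^{(k)}\le\mu6^{-T},\qquad\sum_jw_{ij}\mathbf 1[\tilde o_j^{(T-1)}\text{ is not captured}]\le\tau^2 .$$
Hoeffding's inequality, applied entrywise, and a union bound give $\mathbb P(\mathcal E^c)\le CNe^{-c/\delta}$. On $\mathcal E$, Equations (9) and (10) show that the set $S_0$ of agents uncaptured at time $T$ satisfies
$$\max_i\sum_{j\in S_0}w_{ij}\le\tau^2.\tag{14}$$

**Step 2: Poles or equators.** Work on $\mathcal E$, and put $m_k=\max_{i\notin S_0}\theta_i^{(k)}$. For $k\ge T$, Equation (14) gives $\bar\theta_i^{(k)}\le m_k+2\tau$ for all $i$. Lemma 3.2 then gives $m_{k+1}\le\kappa m_k+(2+C_1)\tau$.

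Since $\|H_i-I/d\|\le\bar\theta_i+\varepsilon_i$, all social matrices are eventually within an absolute multiple of $\tau$ of $I/d$. From then on, Equation (4) shows that every agent satisfies
$$\theta_i^{(k+1)}\le g(\theta_i^{(k)})+C_2\tau .$$
Moreover,
$$\theta-g(\theta)\ge\sin\big(\theta-g(\theta)\big)=\frac{\sin\theta\cos\theta}{\sqrt{1+3\cos^2\theta}}\ge\frac14\sin2\theta .$$
For a suitable $C_3$, the angle $\theta_i$ therefore falls by at least $\tau$ per round while it lies in $[C_3\tau,\pi/2-C_3\tau]$. By monotonicity of $g$, it cannot leave $[0,C_3\tau]$.

Consequently, there are a set $S\subseteq S_0$ and signs $s=(s_i)$ such that $X^{(k)}=(x_i^{(k)})_i$ eventually remains in
$$U(S,s)=\big\{X:\ \angle(x_i,s_i\rho_i)\le C_3\tau\text{ for }i\notin S,\quad\angle(x_i,\pm\rho_i)\ge\tfrac\pi2-C_3\tau\text{ for }i\in S\big\}.$$

**Step 3: Local estimates.** Fix an assignment $(\rho_i)$ with $\max_i\varepsilon_i\le\tau$, and a set $S$ obeying the bound (14). Throughout $U(S,s)$ we have $\|H_i-I/d\|\le(C_3+2)\tau$. The update of $x_i$ is $f(x_i,H_i)$, where
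$$f(x,H)=\mathcal N\big(B_r(I+H)x\big),\qquad r=s_i\rho_i .$$
The derivative of $f$ at $(r,I/d)$ is
$$(\dot x,\dot H)\mapsto\frac12\dot x+\frac d{2(d+1)}(I-rr^\top)\dot Hr,$$
and $d/(2(d+1))=\frac12-4\nu$. For small $\tau$, agents outside $S$ therefore satisfy
$$\|f(x,H)-f(y,H')\|\le\big(\tfrac12+\nu\big)\|x-y\|+\big(\tfrac12-3\nu\big)\|H-H'\|.\tag{15}$$

Since $\|B_rx\|^2=1+3\langle x,r\rangle^2$, the map $f(x,I/d)-B_rx$ vanishes to second order on the equator. Hence $x\mapsto f(x,H)-B_rx$ has $C^1$ norm $O(\tau)$ on an equatorial band of width $O(\tau)$. Its Lipschitz constant there is also $O(\tau)$. For points at distance at most $1$, integrate along the minor arc, which stays in a band twice as wide. For other points, use the supremum norm. By (F1), $f$ is 2-Lipschitz in $H$. So agents in $S$ satisfy
$$\|f(x,H)-f(y,H')-B_r(x-y)\|\le\nu\|x-y\|+2\|H-H'\|.\tag{16}$$

**Step 4: Remaining near an equator has probability zero.** Suppose $S\ne\emptyset$. Let $\mathcal Z$ be the closed set of states whose forward orbits stay in $U(S,s)$. For $X,Y\in\mathcal Z$, put
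$$a=\max_{i\in S}|\langle x_i-y_i,\rho_i\rangle|,\qquad b=\max_{i\in S}\|(I-\rho_i\rho_i^\top)(x_i-y_i)\|,\qquad h=\max_{i\notin S}\|x_i-y_i\| .$$
Assume $a>\max\{b,20h\}$. Then $\|x_i-y_i\|\le2a$ on $S$. By (F1) and Equation (14),
$$\|H_i(X)-H_i(Y)\|\le h+2a\tau^2\le0.06a\qquad\text{for all }i.$$
The right side of Equation (16) is thus at most $0.21a$. After one round, Equations (15) and (16) give
$$a'\ge1.79a,\qquad b'\le1.21a,\qquad20h'\le1.2a .$$
The assumption persists and $a$ grows geometrically, which is impossible. Hence $a\le\max\{b,20h\}$ for all $X,Y\in\mathcal Z$.

Fix $i\in S$. Two distinct states of $U(S,s)$ that differ only by moving $x_i$ along a meridian from $\rho_i$ to $-\rho_i$ have $h=0$ and $a>b$. So $\mathcal Z$ meets each such meridian at most once, and it is null by Fubini's theorem.

The map $O^{(0)}\mapsto X^{(k)}$ is a real-analytic self-map of the connected manifold $(\mathbb S^{d-1})^N$. Scaling all $P_i$ and $H_i$ by $t\in[0,1]$ gives a homotopy to the identity, so the map has degree one. Its Jacobian determinant is thus not identically zero, and by analyticity it vanishes only on a null set. Preimages of null sets are therefore null. There are countably many choices of $(k,S,s,(\rho_i))$, and $O^{(0)}$ is absolutely continuous. It follows that $S=\emptyset$ almost surely on $\mathcal E$.

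**Step 5: The limit.** On $U(\emptyset,s)$, Equation (15) shows that the update contracts $\max_i\|x_i-y_i\|$ by the factor $1-2\nu$. The trajectory therefore converges to a fixed point $X^*$, which is unique in that set. By (F3), changing $s$ only changes its signs.

Put $z_i=\|x_i^*-s_i\rho_i\|$. Since $f(r,I/d)=r$, Equation (15) gives
$$z_i\le\big(\tfrac12+\nu\big)z_i+\big(\tfrac12-3\nu\big)\Big(\sum_jw_{ij}z_j+\varepsilon_i\Big).$$
As $\|W\|\le1$, this implies $\sum_iz_i^2\le(2\nu)^{-2}\sum_i\varepsilon_i^2$. Now apply Equation (13). Its last term has upper limit at most $\frac CN\sum_i\varepsilon_i^2$ almost surely on $\mathcal E$, and it is bounded on $\mathcal E^c$. Since $\mathbb E\varepsilon_i^2\le\delta$, Theorem 3.2 follows. □

## F PROOF OF THE CRITICAL BUDGET THEOREM

Write $\operatorname{avg}$ for the average over agents and $\operatorname{rms}(y)=(\operatorname{avg}\|y_i\|^2)^{1/2}$. Put
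$$s=\frac{C_*\sigma}{1-\eta}\le\frac{1-\eta}{C_*},\qquad\chi=s^2+\sigma\le\frac{2(1-\eta)s}{C_*}.\tag{17}$$
All implied constants below are absolute and independent of $C_*$, which we take sufficiently large.

We show by induction that in every round there is a unit vector $v$ such that each $o_i$ is parallel to $v+y_i$, with $y_i\perp v$ and
$$\max_i\|y_i\|\le\tfrac1{\sqrt2}+3s^2,\qquad\operatorname{rms}(y)\le\tfrac s2+3s^2,\qquad\|\operatorname{avg}y_i\|\le4\chi.\tag{18}$$
Initially $\|y_i\|\le\tan\sigma\le2\sigma$, so this holds.

**Step 1: Recommendations.** By Equation (4), each opinion turns by at most
$$\arcsin\frac\eta{2+\eta}\le\arcsin\frac13-\frac29(1-\eta).$$
Hence
$$\angle(x_i,\pm v)\le\frac\pi2-\theta_*-\frac29(1-\eta)+O(s^2).\tag{19}$$
In particular, the component of $(I+\eta P_i)(v+y_i)$ along $v$ is at least $1/\sqrt3$. This component also equals $1+O(\|P_iv\|)$. With $\Pi=I-vv^\top$, it follows that $x_i$ is parallel to $v+z_i$, where $z_i\perp v$ and
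$$z_i=y_i+\eta\,\Pi P_iy_i+O(\|P_iv\|).$$

Since $P_i^2\preceq P_i$, balance gives $\operatorname{rms}(P_iu)\le\sigma$ for every unit $u$. By Cauchy–Schwarz, also $\|\operatorname{avg}P_iy_i\|\le\sigma\operatorname{rms}(y)$. Therefore
$$\operatorname{rms}(z)\le\frac{1+\eta}2s+O(\chi),\qquad\|\operatorname{avg}z_i\|=O(\chi).\tag{20}$$

**Step 2: Moving the axis.** All agents share the matrix $H=\operatorname{avg}x_ix_i^\top$. It satisfies
$$v^\top Hv\ge1-O(s^2),\qquad\|\Pi H\Pi\|=O(s^2),\qquad\Pi Hv=\operatorname{avg}\frac{z_i}{1+\|z_i\|^2}=O(\chi).$$
Let $(\lambda,v')$ be its top eigenpair. From $\lambda\Pi v'=\Pi H\Pi v'+\langle v,v'\rangle\Pi Hv$ we get $\angle(v',\pm v)=O(\chi)$.

Replacing $v$ by $v'$ changes each angle in Equation (19), and its tangent, by $O(\chi)$. By Equation (17), the margins in Equations (19) and (20) absorb these errors. So $x_i$ is parallel to $v'+z_i'$, where $z_i'\perp v'$ and
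$$\max_i\|z_i'\|\le\sqrt2,\qquad\operatorname{rms}(z')\le s .$$

**Step 3: Social interaction.** We have $\lambda=\operatorname{avg}(1+\|z_i'\|^2)^{-1}\ge1-s^2$, so the other eigenvalues of $H$ are at most $s^2$. The new opinion is parallel to $v'+y_i'$, where
$$y_i'=\frac{(I+H)z_i'}{1+\lambda}\perp v',\qquad\Big\|y_i'-\frac{z_i'}2\Big\|\le3s^2 .$$
Because $v'$ is an eigenvector, $\operatorname{avg}z_i'/(1+\|z_i'\|^2)=0$. Hence
$$\|\operatorname{avg}z_i'\|\le\operatorname{avg}\frac{\|z_i'\|^3}{1+\|z_i'\|^2}\le\frac{s^2}2 .$$
These estimates give Equation (18) for $(v',y')$ and close the induction.

Finally, Equation (18) implies $\operatorname{rms}(y)\le s$. On the complete network,
$$\frac{\phi(O)}N=\|\operatorname{avg}o_io_i^\top\|_F^2\ge\big(\operatorname{avg}\langle o_i,v\rangle^2\big)^2\ge(1-s^2)^2\ge1-2s^2 .$$
This proves Theorem 4.1. □
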